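# Proximal Augmented Lagrangian Methods under Second-Order Sufficiency at One Multiplier: Linear Convergence from Remote Dual Starts, and Avoidance of Critical Multipliers for Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** For nonconvex problems without constraint qualifications, the local rate-of-convergence theory of augmented Lagrangian methods needs a dual iterate close to a suitable noncritical multiplier. This is a serious restriction, because dual iterates are often attracted to critical multipliers. We show that a proximal term can remove it. Let the data have locally Lipschitz second derivatives, and let the second-order sufficient condition hold at a solution for at least one multiplier. No constraint qualification or strict complementarity is assumed. Fix any proximal weight and any bound on the initial multiplier, and let the subproblems be minimized over a neighborhood of the solution. For every sufficiently large fixed penalty parameter, the proximal augmented Lagrangian method converges R-linearly from every such multiplier and every primal point in a ball determined by the parameters. For equality constraints and almost every such start, the limiting multiplier itself satisfies second-order sufficiency, and so is noncritical; a simple parameter update then gives Q-superlinear convergence. The linear convergence and avoidance results also hold for a linearized variant with a large proximal weight. An example shows that they fail for the classical method of multipliers, and for the proximal method with the traditional coupling of its two parameters.

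**Keywords** Augmented Lagrangian · Proximal method of multipliers · Critical Lagrange multiplier · Degenerate constraints · Second-order sufficiency · Linear convergence · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. Unless stated otherwise, these functions have locally Lipschitz-continuous second derivatives.

Put $G=(h,g)$, $y=(\lambda,\mu)$ and $Y=\mathbb R^l\times\mathbb R^m_+$, and let $\pi$ be the projection onto $Y$. The Lagrangian is $L(x,y)=f(x)+\langle y,G(x)\rangle$, and the augmented Lagrangian with penalty parameter $c>0$ is

$$L_c(x,y)=f(x)+\frac1{2c}\left(\|\pi(y+cG(x))\|^2-\|y\|^2\right). \tag{2}$$

From $u^k=(x^k,y^k)\in\mathbb R^n\times Y$, the proximal augmented Lagrangian method with proximal weight $\beta>0$ obtains $x^{k+1}$ by solving

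$$\text{minimize } L_c(x,y^k)+\frac\beta2\|x-x^k\|^2, \tag{3}$$

and then sets

$$y^{k+1}=\pi(y^k+cG(x^{k+1})). \tag{4}$$

The classical method of multipliers corresponds to $\beta=0$, and Rockafellar's proximal method [18] to $\beta=1/c$.

Let $\bar x$ be a stationary point of (1), with Lagrange multiplier set $\mathcal M$ and critical cone $\mathcal C$. The second-order sufficient condition (SOSC) holds for $\bar y\in\mathcal M$ if

$$\langle\nabla^2_{xx}L(\bar x,\bar y)\xi,\xi\rangle>0\qquad\forall\,\xi\in\mathcal C\setminus\{0\}. \tag{5}$$

When $m=0$, a multiplier $\bar\lambda$ is *critical* if $\nabla^2_{xx}L(\bar x,\bar\lambda)\xi\in\operatorname{im}h'(\bar x)^\top$ for some nonzero $\xi\in\ker h'(\bar x)$. A multiplier satisfying SOSC is noncritical.

We first recall what is known about rates. Under linear independence of the active constraint gradients and the other classical assumptions, the method of multipliers converges linearly, and a large $c$ compensates for a poor initial multiplier [1]. For the proximal method under linear independence, see [23]. Fernández and Solodov [4] removed all constraint qualifications, at the price of a dual starting point close to a multiplier satisfying SOSC. For equality constraints, closeness to a noncritical multiplier suffices [7]. Izmailov and Solodov [13] developed a perturbation framework that extends the theory under SOSC to the proximal method with $\beta=1/c$; that work is our starting point. The extensions to composite problems in [5, 19] are also local in the dual variable. Another line of research treats the augmented Lagrangian as a Lyapunov function, and uses regularity of the constraints to bound dual steps by primal ones [2, 3]; see also [17], and [22] for polyhedral constraints.

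When $\mathcal M$ is not a singleton, locality in the dual variable matters. SOSC typically holds on only a part of $\mathcal M$, whose location is unknown. Newton-type methods are known to be attracted to critical multipliers, and stabilized methods can be attracted as well [8–10, 14]. Fast convergence is then lost. The survey [12] discusses this phenomenon and the search for remedies. The proximal method is not exempt: in Example 4.1 below, with $\beta=1/c$ and any $c$, an open cone of starting points leads to a critical multiplier at a sublinear rate.

We show that the outcome changes when the product $\kappa=c\beta$, traditionally equal to one, is large. Our condition on the parameters is

$$c\ge\varepsilon^{-2}\max\{\beta,1/\beta\}, \tag{6}$$

where $\varepsilon>0$ depends on the problem and on a bound for the initial multiplier. It holds for any fixed $\beta$ once $c$ is large. It also holds for Rockafellar's method with a large penalty parameter, after the constraints are multiplied by a large enough constant. Assuming (6), and SOSC for *some* multiplier, we prove the following for subproblems minimized over a neighborhood of $\bar x$.

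1. The method converges R-linearly from every initial multiplier within the prescribed bound, and every primal point in a ball determined by $c$ and $\beta$ (Theorem 4.1).
2. If $m=0$, the limiting multiplier satisfies SOSC for almost every such starting point. Conversely, if no multiplier satisfies SOSC, R-linear convergence to $\{\bar x\}\times\mathcal M$ occurs only from a null set (Theorem 4.2).
3. If $m=0$, an explicit rule that increases $c$ with $\kappa$ fixed gives Q-superlinear convergence from almost every such starting point (Theorem 4.3).

To our knowledge, results of this kind were not previously available for nonconvex problems without constraint qualifications. The second one does not follow from the usual arguments on avoiding strict saddle points [15], since the iteration need have no unstable eigenvalue at a critical multiplier.

The mechanism is visible for $f=0$ and $h(x)=x^2/2$. The method is then an implicit Euler scheme for $\kappa\dot x=-\lambda x$, $\dot\lambda=x^2/2$, a system of the type studied in [16]. This flow conserves $\kappa x^2/2+\lambda^2$, so its trajectories go around the critical multiplier $0$ and end at positive multipliers. Third-order terms in the data disturb this conservation law by a relative amount of order $\kappa^{-1/2}$. Our proofs turn this observation into estimates valid for arbitrary degeneracy.

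Section 2 collects auxiliary facts. Section 3 proves linear convergence for a perturbed iteration, in the spirit of [13]. Sections 4 and 5 apply this to the proximal method and to a linearized variant.

Norms are Euclidean, and $B(x,\delta)$ is a closed ball. For an index set $I$, the symbols $z_I$ and $J_I$ denote the corresponding components of a vector and rows of a matrix. "Null" and "almost every" refer to Lebesgue measure. A sequence converges R-linearly if its error is $O(q^k)$ for some $q\in(0,1)$. In all proofs we normalize $\bar x=0$ and $f(\bar x)=0$, and write $J=G'(\bar x)$.

## 2 Preliminaries

Let $S=\{0\}\times\mathbb R^m_+$. Then

$$L_c(x,y)=\min_{v\in G(x)+S}\left\{f(x)+\langle y,v\rangle+\frac c2\|v\|^2\right\}, \tag{7}$$

and the minimum is attained at $v=(\pi(y+cG(x))-y)/c$.

For a function $\phi$ with Lipschitz second derivative, the trapezoidal rule gives

$$\langle\nabla\phi(x)+\nabla\phi(0),x\rangle=2(\phi(x)-\phi(0))+O(\|x\|^3). \tag{8}$$

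For $\phi=L(\cdot,y)$, the remainder is uniform over bounded sets of $y$.

Let $A=\{i>l: G_i(\bar x)=0\}$, so that

$$\mathcal C=\{\xi: h'(\bar x)\xi=0,\ J_A\xi\le0,\ \langle\nabla f(\bar x),\xi\rangle\le0\}.$$

Let $A_+$ be the set of $i\in A$ such that $y_i>0$ for at least one $y\in\mathcal M$. The first lemma is a form of the uniform quadratic growth of the augmented Lagrangian; compare [4].

**Lemma 2.1** *Let SOSC hold for some multiplier. Then there exist a nonempty bounded set $W\subset\mathcal M$, open in the affine hull of $\mathcal M$, and numbers $\gamma\in(0,1/2]$, $r>0$ and $\delta>0$, such that for all $\bar y\in W$, $x\in B(\bar x,\delta)$ and $s\in S$,*

$$2(L(x,\bar y)-f(\bar x))+\langle\bar y,s\rangle+r\|G(x)+s\|^2\ge\gamma\|x-\bar x\|^2, \tag{9}$$

$$\langle\bar y,s\rangle\ge\gamma\|s_{A_+}\|. \tag{10}$$

*Proof* The multipliers satisfying (5) form a relatively open subset of the convex set $\mathcal M$. Hence one of them, $\tilde y$, lies in the relative interior of $\mathcal M$. Then $\tilde y_{A_+}>0$, which gives (10) for multipliers near $\tilde y$.

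Suppose that (9) fails for every choice of the constants and every relative neighborhood $W$ of $\tilde y$. Then there are $y^j\to\tilde y$ in $\mathcal M$, nonzero $x^j\to0$, and $s^j\in S$ with

$$2L(x^j,y^j)+\langle y^j,s^j\rangle+j\|G(x^j)+s^j\|^2<\|x^j\|^2/j .$$

Since $L(x^j,y^j)=O(\|x^j\|^2)$, we get $s^j_{A_+}=O(\|x^j\|^2)$ and $G(x^j)+s^j=o(\|x^j\|)$. Any accumulation point $\xi$ of $x^j/\|x^j\|$ therefore satisfies $h'(0)\xi=0$, $J_A\xi\le0$ and $J_{A_+}\xi=0$. Thus $\langle\nabla f(0),\xi\rangle=-\langle\tilde y,J\xi\rangle=0$, and $\xi\in\mathcal C$. Dividing the displayed inequality by $\|x^j\|^2$ gives $\langle\nabla_{xx}^2L(0,\tilde y)\xi,\xi\rangle\le0$, contrary to (5). □

The next lemma will replace linear independence in estimates of dual steps.

**Lemma 2.2** *There exists $\ell>0$ such that for all $y,y^+\in Y$,*

$$\operatorname{dist}\left(y,\{z\in Y:J^\top z=J^\top y^+\}\right)\le\ell\|J^\top(y^+-y)\|. \tag{11}$$

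*If, in addition, $y^+=\pi(y+J\xi+e)$ for some $\xi$ and $e$, then*

$$\|y^+-y\|\le\ell\|J^\top(y^+-y)\|+\|e\|. \tag{12}$$

*Proof* Estimate (11) is Hoffman's error bound [6], whose constant does not depend on the right-hand side of the linear system. Let $F$ be the polyhedron in (11). For $z\in F$,

$$\langle y+e-y^+,z-y^+\rangle=\langle y+J\xi+e-y^+,z-y^+\rangle\le0 .$$

So $y^+$ is the projection of $y+e$ onto $F$. Projections are nonexpansive, and hence $\|y^+-y\|\le\|e\|+\operatorname{dist}(y,F)$. □

The last lemma adapts the Lyapunov–Perron argument from stable manifold theory; see, e.g., [20]. It is stated for the map taking an iterate to its predecessor. That map is single-valued in our applications even when the subproblems have several solutions.

**Lemma 2.3** *Let $O\subset\mathbb R^N$ be open, and let $\Psi:O\to\mathbb R^N$ have a locally Lipschitz derivative. Let $U^*$ be an affine set of dimension $p$ with $\Psi(u)=u$ on $U^*\cap O$. Let $U^0$ consist of those $u\in U^*\cap O$ at which $\Psi'(u)$ has at least $p+1$ eigenvalues of modulus at most one, counted with multiplicity.*

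*Consider all sequences with $u^{k+1}\in O$ and $u^k=\Psi(u^{k+1})$ for $k\ge0$ that converge R-linearly to a point of $U^0$. Their starting points form a null set.*

*Proof* Fix $\hat u\in U^0$ and $q\in(0,1)$, and put $P=\Psi'(\hat u)$. Split $\mathbb R^N=Z_1\oplus Z_2$ into the invariant subspaces of $P$ for eigenvalues of modulus greater than one and at most one, respectively. Then $\dim Z_1\le N-p-1$. Let $P_1,P_2$ be the restrictions of $P$.

Choose $\theta\in(q,1)$ greater than the spectral radius of $P_1^{-1}$. There are norms on $Z_1,Z_2$ and a number $\tau<1$ with $|P_1^{-1}|\le\tau\theta$ and $|P_2|\le\tau/\theta$. On $\mathbb R^N$ use the norm $|w|=\max\{|w_1|,|w_2|\}$.

For small $\delta>0$, consider the family of sequences with $u^k=\Psi(u^{k+1})$ whose limit $u^*\in U^*$ satisfies $|u^*-\hat u|<\delta$ and $|u^k-u^*|\le\delta q^k$ for all $k$. For two members of this family put

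$$w^k=(u^k-u^*)-(\tilde u^k-\tilde u^*),\qquad e=|u^*-\tilde u^*|,\qquad M=\sup_k\theta^{-k}|w^k|<\infty .$$

Subtract the identity

$$u^k-u^*=\int_0^1\Psi'(u^*+t(u^{k+1}-u^*))\,dt\ (u^{k+1}-u^*)$$

and its counterpart for the second sequence. Since $\Psi'$ is Lipschitz near $\hat u$, we obtain

$$|w^k-Pw^{k+1}|\le C\delta(|w^{k+1}|+q^ke)\le C\delta\theta^k(M+e),$$

with $C$ independent of $\delta$. Consequently, both $\theta^{-k}|w_2^k|$ and $\theta^{-k-1}|w_1^{k+1}|$ are at most $\tau M+C\delta(M+e)$. Therefore

$$M\le|w^0_1|+\tau M+C\delta(M+e).$$

For small $\delta=\delta(\hat u,q)$, this bounds $|u^0-\tilde u^0|$ by a multiple of $|w_1^0|+e$. Within the family, $u^0$ is thus a Lipschitz function of $(u^*,(u^0-u^*)_1)\in U^*\times Z_1$. This space has dimension less than $N$, so the starting points of the family form a null set.

For each rational $q$, countably many of the open balls with centers $\hat u$ and radii $\delta(\hat u,q)$ cover $U^0$. Every sequence in the statement has a tail in one of the resulting countably many families. Its starting point is the image of the first point of that tail under an iterate of $\Psi$, and locally Lipschitz maps take null sets to null sets. □

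## 3 Perturbed Proximal Augmented Lagrangian Methods: A General Framework

Write $\xi^k=x^{k+1}-x^k$ and $b=\min\{\beta,\sqrt\beta\}$. We study iterations satisfying

$$\nabla_xL(x^{k+1},y^{k+1})+\beta\xi^k=\omega^k,\qquad\|\omega^k\|\le\varepsilon b\|\xi^k\|, \tag{13}$$

$$y^{k+1}=\pi\left(y^k+c(G(x^{k+1})+\chi^k)\right),\qquad\|\chi^k\|\le\varepsilon\beta\|\xi^k\|^2. \tag{14}$$

For the rate of convergence we also need the descent condition

$$L_c(x^{k+1},y^k)+\frac\beta4\|\xi^k\|^2\le L_c(x^k,y^k). \tag{15}$$

With the update (4), conditions (13) and (15) hold at any sufficiently accurate stationary point of (3) whose objective value does not exceed that of $x^k$.

Recall that $\kappa=c\beta$. For $R>0$ define

$$U_R=\{(x,y)\in\mathbb R^n\times Y:\ \sqrt\kappa\,\|x-\bar x\|\le R,\ \|y\|\le R\}.$$

We always take $\varepsilon\le1$. Condition (6) implies

$$\frac1{\sqrt\kappa}\le\varepsilon,\qquad\frac{1}{\sqrt c}\le\varepsilon,\qquad\sqrt{\frac\beta c}\le\varepsilon,\qquad\frac{1+\beta}{\sqrt\kappa}\le2\varepsilon. \tag{16}$$

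In particular, $(1+\beta)\|x-\bar x\|\le2R\varepsilon$ on $U_R$.

Set $v^k=(y^{k+1}-y^k)/c$. By (14),

$$s^k:=v^k-G(x^{k+1})-\chi^k\in S,\qquad y_i^{k+1}s_i^k=0\ \text{ for all } i. \tag{17}$$

Finally, put

$$d_k=\beta\|\xi^k\|^2+c\|v^k\|^2,\qquad Q_k=d_k+\|x^{k+1}-\bar x\|^2,$$

$$E(u,\bar y)=\frac\kappa2\|x-\bar x\|^2+\|y-\bar y\|^2 .$$

In the convex theory [18], the natural coefficient of the first term of $E$ would be $\kappa$. Halving it is what makes the next estimate valid far from $\bar y$.

**Proposition 3.1** *Let SOSC hold for some multiplier, and take $W$ and $\gamma$ from Lemma 2.1. For every $R>0$ there exists $\varepsilon>0$ such that, under (6), any $u^k,u^{k+1}\in U_R$ related by (13), (14) satisfy*

$$E(u^{k+1},\bar y)+\frac\gamma2\,cQ_k\le E(u^k,\bar y)\qquad\forall\,\bar y\in W. \tag{18}$$

*Every sequence in $U_R$ satisfying (13), (14) converges to $(\bar x,y^*)$ for some $y^*\in\mathcal M$. This remains true if $c$ and $\beta$ vary with $k$, subject to (6), while $\kappa$ stays constant.*

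*Proof* For small $\varepsilon$, (14) and (16) give $y^{k+1}_i=0$ for every constraint inactive at $\bar x$. Such a constraint contributes $(y_i^k)^2$ both to $E(u^k,\bar y)-E(u^{k+1},\bar y)$ and to $cQ_k$, and has no effect on (13). We may therefore delete these constraints and assume $G(0)=0$. Below, $C$ and the constants in $O(\cdot)$ depend only on the problem and on $R$.

Let $a^k=\nabla_xL(0,y^{k+1})$. For every $\bar y\in\mathcal M$ we have $a^k=J^\top(y^{k+1}-\bar y)$. By (8) and (13),

$$\langle\omega^k-\beta\xi^k+a^k,x^{k+1}\rangle=2L(x^{k+1},y^{k+1})+O(\|x^{k+1}\|^3).$$

By (17),

$$L(x^{k+1},y^{k+1})=L(x^{k+1},\bar y)+\langle y^{k+1}-\bar y,v^k-\chi^k\rangle+\langle\bar y,s^k\rangle .$$

Expanding the squares in $E$ gives

$$\beta\langle\xi^k,x^{k+1}\rangle+2\langle y^{k+1}-\bar y,v^k\rangle=\frac{E(u^{k+1},\bar y)-E(u^k,\bar y)}c+\frac\beta2\|\xi^k\|^2+c\|v^k\|^2 .$$

Together these yield the basic identity, valid for every $\bar y\in\mathcal M$:

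$$\begin{aligned}\frac{E(u^k,\bar y)-E(u^{k+1},\bar y)}c={}&\frac\beta2\|\xi^k\|^2+c\|v^k\|^2+2L(x^{k+1},\bar y)+2\langle\bar y,s^k\rangle\\&-\langle a^k+\omega^k,x^{k+1}\rangle-2\langle y^{k+1}-\bar y,\chi^k\rangle+O(\|x^{k+1}\|^3).\end{aligned} \tag{19}$$

Now let $\bar y\in W$, and let $\hat y$ be the projection of $y^{k+1}$ onto $\mathcal M$. By (11) and (13),

$$\|y^{k+1}-\hat y\|\le\ell\|a^k\|,\qquad\|a^k\|\le2\beta\|\xi^k\|+C\|x^{k+1}\|. \tag{20}$$

Hence $\|a^k\|\le C\varepsilon$ and $\|a^k\|\le C(1+\sqrt\beta)\sqrt{Q_k}$.

We have $\langle a^k,x^{k+1}\rangle=\langle y^{k+1}-\hat y,Jx^{k+1}\rangle$ and $Jx^{k+1}=v^k-\chi^k-s^k+O(\|x^{k+1}\|^2)$. Moreover, $(y_i^{k+1}-\hat y_i)s_i^k=0$ for $i\notin A_+$. Using $\|v^k\|\le\sqrt{Q_k/c}$, (16) and (10), we obtain for small $\varepsilon$

$$|\langle a^k,x^{k+1}\rangle|\le C\|a^k\|\left(\|v^k\|+\|\chi^k\|+\|x^{k+1}\|^2+\|s^k_{A_+}\|\right)\le C\varepsilon Q_k+\langle\bar y,s^k\rangle .$$

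Each of $|\langle\omega^k,x^{k+1}\rangle|$, $\|\chi^k\|$, $\|x^{k+1}\|^3$ and $\|v^k-\chi^k\|^2$ is also at most $C\varepsilon Q_k$. By (9),

$$2L(x^{k+1},\bar y)+\langle\bar y,s^k\rangle\ge\gamma\|x^{k+1}\|^2-r\|v^k-\chi^k\|^2 .$$

Thus the right-hand side of (19) is at least $(\gamma-C\varepsilon)Q_k$, and (18) follows.

For an infinite sequence, (18) gives $Q_k\to0$. Since $\beta\le\varepsilon\sqrt\kappa$, we have $x^k\to0$ and, by (20), $\operatorname{dist}(y^k,\mathcal M)\to0$. Also, $\|y^k-\bar y\|$ converges for each $\bar y\in W$. If $y'$ and $y''$ are accumulation points of $\{y^k\}$, then $\langle y'-y'',\cdot\rangle$ is constant on $W$, and hence on the affine hull of $\mathcal M$. This hull contains both points, so $y'=y''$. □

The limit $y^*$ need not satisfy SOSC, and no Lipschitzian error bound need hold near it. The following theorem, our central result, shows that convergence is nevertheless linear.

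**Theorem 3.1** *Let SOSC hold at $\bar x$ for some multiplier. For every $R>0$ there exists $\varepsilon>0$ with the following property. Let $c$ and $\beta$ be fixed and satisfy (6). Let $\{u^k\}\subset U_R$ satisfy (13), (14) for all $k$, and (15) for all large $k$.*

*Then $\{u^k\}$ converges R-linearly to $(\bar x,y^*)$ for some $y^*\in\mathcal M$.*

*Proof* Convergence follows from Proposition 3.1. Inactive constraints do not affect (15) for $k\ge1$, so we again assume $G(0)=0$.

We distinguish two kinds of constants. Those denoted by $C$, and those in $O(\cdot)$, depend only on the problem and on $R$. Those denoted by $C_*$ may also depend on $c$, $\beta$ and $y^*$. The choice of $\varepsilon$ will involve only constants of the first kind. All estimates below hold for sufficiently large $k$, where the threshold may depend on the sequence.

Put $H=\nabla^2_{xx}L(0,y^*)$ and $\eta^k=y^k-y^*$, and define

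$$N_k=\sup_{j\ge k}\sqrt{E(u^j,y^*)},\qquad D_k=\sum_{j\ge k}d_j,\qquad T_k=c\sum_{j\ge k}\|x^{j+1}\|^2 .$$

These quantities are finite and tend to zero. Summing (18) for one fixed $\bar y\in W$ gives

$$\frac\gamma2T_k\le E(u^k,\bar y)-\|y^*-\bar y\|^2=E(u^k,y^*)+2\langle\eta^k,y^*-\bar y\rangle .$$

Therefore

$$T_k\le CN_k,\qquad\|x^j\|\le\sqrt{2/\kappa}\,N_k,\qquad\|\eta^j\|\le N_k\quad(j\ge k). \tag{21}$$

We shall bound $N_k^3$ in terms of $D_k$, and then $D_k$ in terms of $N_k^3$ and $d_{k-1}$.

*Step 1: two estimates on the current face.* Let $I=\{i:s_i^k=0\}$. If $i\notin I$, then $y^{k+1}_i=0$, and hence $y_i^*=0$ for large $k$. Thus $\langle y^*,s^k\rangle=0$, the vector $\eta^{k+1}$ vanishes outside $I$, and $a^k=J_I^\top\eta_I^{k+1}$. By (13) and (17),

$$Hx^{k+1}+J_I^\top\eta_I^{k+1}=\omega^k-\beta\xi^k+O(N_{k+1}\|x^{k+1}\|),$$

$$J_Ix^{k+1}=(v^k-\chi^k)_I+O(\|x^{k+1}\|^2).$$

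The left-hand sides form the gradient of the quadratic form $(x,\eta_I)\mapsto\frac12\langle Hx,x\rangle+\langle\eta_I,J_Ix\rangle$. Diagonalization shows that the absolute value of any quadratic form is bounded by a multiple of the squared norm of its gradient. There are finitely many sets $I$, so

$$\psi_k:=\tfrac12\langle Hx^{k+1},x^{k+1}\rangle+\langle a^k,x^{k+1}\rangle$$

satisfies

$$|\psi_k|\le C_*\left(d_k+N_{k+1}^2\|x^{k+1}\|^2\right). \tag{22}$$

Since $a^k\in\operatorname{im}J_I^\top$, we also have $|\langle a^k,x^{k+1}\rangle|\le C\|a^k\|\|J_Ix^{k+1}\|$. With (20), this gives

$$|\langle a^k,x^{k+1}\rangle|\le C\left(\|x^{k+1}\|\|v^k\|+\|x^{k+1}\|^3\right)+C_*\left(d_k+\|x^{k+1}\|^4\right). \tag{23}$$

*Step 2: $E(\cdot,y^*)$ is nearly conserved.* Apply (19) with $\bar y=y^*$. We have

$$2L(x^{k+1},y^*)-\langle a^k,x^{k+1}\rangle=2\psi_k-3\langle a^k,x^{k+1}\rangle+O(\|x^{k+1}\|^3).$$

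Hence (22) and (23) imply

$$\begin{aligned}E(u^k,y^*)-E(u^{k+1},y^*)\le{}&Cc\|x^{k+1}\|\left(\|v^k\|+\varepsilon\beta\|\xi^k\|+\|x^{k+1}\|^2\right)\\&+C_*\left(d_k+N_k^2\|x^{k+1}\|^2\right).\end{aligned}$$

Sum these inequalities from any index $k'\ge k$ onward, and take the supremum over $k'$. The Cauchy–Schwarz inequality gives

$$N_k^2\le C(1+\varepsilon\sqrt\kappa)\sqrt{T_kD_k}+C\kappa^{-1/2}N_kT_k+C_*(D_k+N_k^2T_k).$$

Multiply by $N_k$, and use (21) and $\varepsilon\sqrt\kappa\ge1$:

$$N_k^3\le C\varepsilon\sqrt{\kappa D_k}\,N_k^{3/2}+(C\varepsilon+C_*N_k)N_k^3+C_*N_kD_k .$$

Take $\varepsilon$ with $C\varepsilon\le1/4$. For large $k$ we have $C_*N_k\le1/4\le\varepsilon^2\kappa$. Young's inequality then yields

$$N_k^3\le C\varepsilon^2\kappa D_k. \tag{24}$$

*Step 3: an upper bound for $D_k$.* Let $V_k=L_c(x^k,y^k)$, so that $V_k\to0$. The minimizer in (7) at $(x^{k+1},y^k)$ lies within $\|\chi^k\|$ of $v^k$. Using it as a trial point at $(x^{k+1},y^{k+1})$, we get

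$$V_{k+1}\le L_c(x^{k+1},y^k)+c\|v^k\|(\|v^k\|+\|\chi^k\|).$$

Since $\chi^k=o(\|\xi^k\|)$, condition (15) now gives

$$\frac\beta8\|\xi^k\|^2\le V_k-V_{k+1}+2c\|v^k\|^2. \tag{25}$$

Next, by (13) at two consecutive iterations,

$$\|G'(x^k)^\top(y^{k+1}-y^k)\|=\|\nabla_xL(x^k,y^{k+1})-\nabla_xL(x^k,y^k)\|\le C(1+\beta)(\|\xi^k\|+\|\xi^{k-1}\|).$$

Apply (12) with $e=c(G(x^{k+1})-Jx^{k+1}+\chi^k)$. For large $k$ we have $\ell\|G'(x^k)-J\|\le1/2$ and $c\|\chi^k\|\le\|\xi^k\|$, and therefore

$$c\|v^k\|\le C(1+\beta)(\|\xi^k\|+\|\xi^{k-1}\|)+Cc\|x^{k+1}\|^2 .$$

By the last inequality in (16),

$$c\|v^k\|^2\le C\varepsilon^2\beta(\|\xi^k\|^2+\|\xi^{k-1}\|^2)+Cc\|x^{k+1}\|^4. \tag{26}$$

To bound $V_k$, use the trial point $v=G(x^k)+s^{k-1}$ in (7). By (17),

$$V_k\le L(x^k,y^k)+\frac c2\|v^{k-1}-\chi^{k-1}\|^2 .$$

Here $L(x^k,y^k)=\psi_{k-1}+O(N_k\|x^k\|^2)$. By (21), (22) and $C_*N_k\le1$,

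$$V_k\le C_*d_{k-1}+CN_k^3/\kappa. \tag{27}$$

Also, (21) gives $c\sum_{j\ge k}\|x^{j+1}\|^4\le CN_k^3/\kappa$.

Sum (25) and (26) from $k$ onward, and substitute the second sum into the first. For small $\varepsilon$, the term $C\varepsilon^2\beta\sum_{j\ge k}\|\xi^j\|^2$ is absorbed by the left-hand side. With (27), we obtain

$$D_k\le C_*d_{k-1}+CN_k^3/\kappa. \tag{28}$$

*Step 4: conclusion.* By (24) and (28), $D_k\le C_*d_{k-1}+C\varepsilon^2D_k$. For small $\varepsilon$ this gives $D_k\le C_*(D_{k-1}-D_k)$, that is,

$$D_k\le\frac{C_*}{1+C_*}D_{k-1}.$$

Thus $d_k$, and with it $\|u^{k+1}-u^k\|$, is bounded by a convergent geometric sequence. □

The ratio obtained in the proof depends on $y^*$. We do not claim that it is uniform over starting points.

## 4 Convergence of the Proximal Augmented Lagrangian Method

Let $X$ be a compact neighborhood of $\bar x$ such that $\bar x$ is the unique global solution of (1) restricted to $X$. If SOSC holds for some multiplier, then by (9) any sufficiently small ball has this property. The set $X$ may also be large.

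**Theorem 4.1** *Let SOSC hold at $\bar x$ for some multiplier, and let $X$ be as above. For every $R>0$ there exists $\varepsilon>0$ with the following property. Let $c$ and $\beta$ satisfy (6), and let $u^0\in\mathbb R^n\times Y$ satisfy*

$$\sqrt c\,\min\{\beta,\sqrt\beta\}\,\|x^0-\bar x\|\le R,\qquad\|y^0\|\le R. \tag{29}$$

*For each $k$, let $x^{k+1}$ be any global minimizer of (3) over $X$, and define $y^{k+1}$ by (4).*

*Then every $x^{k+1}$ is an unconstrained local minimizer of (3), and $\{u^k\}$ converges R-linearly to $(\bar x,y^*)$ for some $y^*\in\mathcal M$.*

*Proof* Fix $\bar y\in W$. There are $\gamma_1\in(0,1]$ and $r_1>0$ such that

$$f(x)+\langle\bar y,v\rangle+\frac{r_1}2\|v\|^2\ge\frac{\gamma_1}2\|x\|^2\qquad\forall\,x\in X,\ v\in G(x)+S. \tag{30}$$

For $\|x\|\le\delta$ this follows from (9). For the remaining $x\in X$, compactness and the choice of $X$ give $t>0$ such that $f(x)+\langle\bar y,v\rangle\ge t$ whenever $\|v\|\le t$. When $\|v\|>t$, the left-hand side of (30) is at least $t$ if $r_1$ is large. It remains to take $\gamma_1$ small.

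Compare the values of (3) at $x^{k+1}$ and at $0$, noting that $L_c(0,y^k)\le0$. By (7) and (30), for $c\ge2r_1$,

$$\frac{\gamma_1+\beta}2\|x^{k+1}\|^2+\frac c4\|v^k\|^2\le\beta\|x^k\|\|x^{k+1}\|+\|y^k-\bar y\|\|v^k\| .$$

Young's inequality and $\beta^2/(\gamma_1+\beta)\le b^2/\gamma_1$ give

$$\frac\kappa4\|x^{k+1}\|^2+\frac18\|y^{k+1}-y^k\|^2\le\frac{cb^2}{\gamma_1}\|x^k\|^2+2\|y^k-\bar y\|^2. \tag{31}$$

Since $cb^2\le\kappa$, we can choose $R_1\le R_2\le R_3$, independent of $c$ and $\beta$, with the following properties:

- (29) implies $u^1\in U_{R_1}$, by (31);
- if $u^1\in U_{R_1}$ and $E(u^k,\bar y)\le E(u^1,\bar y)$, then $u^k\in U_{R_2}$;
- $u^k\in U_{R_2}$ implies $u^{k+1}\in U_{R_3}$, again by (31).

Take $\varepsilon$ suitable for Proposition 3.1 and Theorem 3.1 with radius $R_3$. Reduce it so that $\varepsilon^{-2}\ge2r_1$ and $B(0,R_3\varepsilon)\subset\operatorname{int}X$.

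If $u^k\in U_{R_2}$, then $x^{k+1}$ is interior to $X$, so (13) and (14) hold with $\omega^k=0$ and $\chi^k=0$. By (18), $E(\cdot,\bar y)$ does not increase at this step. Induction gives $u^k\in U_{R_2}$ for all $k\ge1$. For these $k$, condition (15) holds because $x^k\in X$. Theorem 3.1 completes the proof. □

If $\kappa\ge\varepsilon^{-2}$ is fixed and $\beta=\kappa/c\le1$, the primal condition in (29) reads $\|x^0-\bar x\|\le R\sqrt c/\kappa$. So the parameters can be chosen to cover any prescribed bounded set of primal-dual starting points.

We turn to the nature of the limiting multiplier. The first assertion below requires neither SOSC nor (6).

**Theorem 4.2** *Let $m=0$, let $\bar x$ be a stationary point of (1), and let $c,\beta>0$. There is a null set $\mathcal N_{c,\beta}\subset\mathbb R^n\times\mathbb R^l$ with the following property. Suppose that a sequence generated by local minimizers of (3) and by (4) starts outside $\mathcal N_{c,\beta}$ and converges R-linearly to $(\bar x,\lambda^*)$. Then $\lambda^*$ satisfies SOSC.*

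*In particular, in Theorem 4.1 with $m=0$, for almost every starting point satisfying (29), every generated sequence converges to a noncritical multiplier satisfying SOSC.*

*Proof* The iterates satisfy $u^k=\Psi(u^{k+1})$, where

$$\Psi(x,\lambda)=\left(x+\beta^{-1}\nabla_xL(x,\lambda),\ \lambda-ch(x)\right).$$

Passing to the limit shows that $\lambda^*\in\mathcal M$. The map $\Psi$ fixes every point of the affine set $U^*=\{0\}\times\mathcal M$. Let $p=\dim\mathcal M$, and let $\mathcal N_{c,\beta}$ be the null set of Lemma 2.3. It suffices to show that $u^*=(0,\lambda^*)\in U^0$ whenever $\lambda^*$ violates SOSC.

Put $H=\nabla_{xx}^2L(0,\lambda^*)$. Then

$$\Psi'(u^*)(\xi,\eta)=\left(\xi+\beta^{-1}(H\xi+J^\top\eta),\ \eta-cJ\xi\right).$$

This operator fixes the $p$-dimensional space $\{0\}\times\ker J^\top$. We need one more eigenvalue of modulus at most one.

Suppose first that $H$ is positive semidefinite, but not definite, on $\ker J$. Then $\lambda^*$ is critical: there are $\xi\ne0$ and $\eta$ with $J\xi=0$ and $H\xi+J^\top\eta=0$. This is an additional eigenvector for the eigenvalue $1$.

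Otherwise, $H$ has a direction of negative curvature in $\ker J$. The symmetric matrix

$$H_t=H+\frac ctJ^\top J+t\beta I$$

then has a negative eigenvalue for small $t>0$. Passing to the limit in the second-order necessary conditions for (3) gives $H_1\succeq0$. By continuity of the smallest eigenvalue, $H_t\xi=0$ for some $t\in(0,1]$ and $\xi\ne0$. The vector $(\xi,cJ\xi/t)$ is an eigenvector of $\Psi'(u^*)$ with eigenvalue $1-t\in[0,1)$. □

For equality constraints, our second-order assumption is therefore exact. The method converges R-linearly to a point of $\{\bar x\}\times\mathcal M$ from a non-null set of starting points, for some $c,\beta>0$, if and only if some multiplier satisfies SOSC.

To obtain superlinear convergence, we increase the penalty parameter only when the current iterate indicates that critical multipliers have been left behind. For $m=0$, let $\rho_k=\|\nabla_xL(u^k)\|+\|h(x^k)\|$. For $k\ge1$, consider the test

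$$\rho_k\le k^{-6},\qquad\nabla^2_{xx}L(u^k)+k\,h'(x^k)^\top h'(x^k)\succeq k^{-1}I. \tag{32}$$

Given $c_0$ and $\beta_0$, put $\kappa=c_0\beta_0$, and use at iteration $k\ge1$ the parameters

$$c_k=\begin{cases}\max\{c_{k-1},k^4\}&\text{if (32) holds},\\ c_{k-1}&\text{otherwise},\end{cases}\qquad\beta_k=\kappa/c_k. \tag{33}$$

**Theorem 4.3** *Let $m=0$, and let the assumptions of Theorem 4.1 hold with $(c,\beta)=(c_0,\beta_0)$. Let the method of that theorem be run with the parameters (33).*

*Then for almost every starting point satisfying (29), every generated sequence converges Q-superlinearly to a point $(\bar x,\lambda^*)$ with $\lambda^*$ satisfying SOSC.*

*Proof* All pairs $(c_k,\beta_k)$ satisfy (6), and $U_R$ and $E$ depend on them only through $\kappa$. The induction in the proof of Theorem 4.1 therefore still applies. By Proposition 3.1, $u^k\to u^*=(0,\lambda^*)$, and by (18),

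$$\|x^{j+1}\|\le C/\sqrt{c_j}\qquad(j\ge1). \tag{34}$$

In this proof, $C$ may depend on $c_0$ and $\beta_0$, but not on the iteration indices.

If $\lambda^*$ satisfies SOSC, then $\nabla^2_{xx}L(u^*)+tJ^\top J\succ0$ for some $t>0$, by the Finsler–Debreu lemma. In that case the second condition in (32) holds for all large $k$.

Suppose that (32) holds only finitely often. Then the parameters are eventually constant, and convergence is R-linear by Theorem 3.1. There are only countably many finite histories of parameters. For each of them, take the null set of Theorem 4.2 for the final parameter values, and map it back to iteration $0$ by the corresponding maps $\Psi$. Exclude the union of the resulting null sets. For every remaining starting point, $\lambda^*$ satisfies SOSC, and then both conditions in (32) hold for all large $k$. This is a contradiction.

We may thus assume that (32) holds infinitely often. Put $\Delta_k=\|x^k\|+\operatorname{dist}(\lambda^k,\mathcal M)$. The vector $a=\nabla_xL(0,\lambda^k)$ lies in $\operatorname{im}J^\top$ and satisfies $\|a\|\le\rho_k+C\|x^k\|$. Hence

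$$|\langle a,x^k\rangle|\le C\|a\|\|Jx^k\|\le C(\rho_k+\|x^k\|^3).$$

By (9) and (8),

$$\gamma\|x^k\|^2\le2L(x^k,\lambda^k)+C\rho_k\le C(\rho_k+\|x^k\|^3).$$

Together with (11), this gives $\Delta_k\le C\sqrt{\rho_k}$ for large $k$.

Take a large $k$ at which (32) holds, and let $\hat\lambda$ be the projection of $\lambda^k$ onto $\mathcal M$. Since $\Delta_k\le Ck^{-3}$,

$$\nabla^2_{xx}L(0,\hat\lambda)+kJ^\top J\succeq\frac1{2k}I. \tag{35}$$

For $j\ge k$ we have $c_j\ge k^4$. By (20) and (34),

$$\|a^j\|\le C\sqrt{Q_j},\qquad\|Jx^{j+1}\|\le\|v^j\|+C\|x^{j+1}\|^2\le Ck^{-2}\sqrt{Q_j}.$$

Thus each of $|\langle a^j,x^{j+1}\rangle|$, $k\|Jx^{j+1}\|^2$ and $\|x^{j+1}\|^3$ is at most $Ck^{-2}Q_j$. Identity (19) with $\bar y=\hat\lambda$, together with (35), gives

$$E(u^j,\hat\lambda)-E(u^{j+1},\hat\lambda)\ge c_j\left(\frac1{2k}-\frac C{k^2}\right)Q_j\ge\frac{c_jQ_j}{4k}\qquad(j\ge k).$$

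Now $E(u^k,\hat\lambda)\le C\Delta_k^2$, and $\Delta_{k+1}^2\le CQ_k$ by (20). It follows that

$$\|\lambda^*-\hat\lambda\|+\|u^k-u^*\|\le C\Delta_k,\qquad\Delta_{k+1}\le Ck^{-3/2}\Delta_k. \tag{36}$$

In particular, $\|\lambda^*-\hat\lambda\|\le Ck^{-3}$. For large $k$, (35) then shows that $\lambda^*$ satisfies SOSC.

Near a multiplier satisfying SOSC, the residual of the Lagrange system is bounded above and below by positive multiples of the distance to $\{\bar x\}\times\mathcal M$; see [11] or [13, Section 3]. So (36) gives $\rho_{k+1}\le Ck^{-3/2}\rho_k\le(k+1)^{-6}$, and (32) holds at $k+1$ as well. By induction, (36) holds for all large $k$. Therefore

$$\|u^{k+1}-u^*\|\le C\Delta_{k+1}\le Ck^{-3/2}\|u^k-u^*\| .\qquad\square$$

**Remark 4.1** The proof of Theorem 4.2 uses that the dual update is invertible, which fails when (4) involves a projection. We do not assert Theorems 4.2 and 4.3 for $m>0$. They do apply to the reformulation with constraints $g_i(x)+z_i^2/2=0$. Its Hessian form is the original one plus $\sum_i\mu_i\zeta_i^2$, and the components $\zeta_i$ for active constraints are unrestricted on the null space of its Jacobian. Hence its multipliers satisfying SOSC are exactly the strictly complementary multipliers of (1) satisfying SOSC. If one such multiplier exists, the method applied to the reformulation finds one from almost every admissible starting point.

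The following example shows that neither the lower bound on $c\beta$ nor the Lipschitz continuity of the second derivatives can be dropped.

**Example 4.1** Let $n=l=1$, $m=0$, and

$$f(x)=\frac{\sigma|x|^{2+\alpha}}{2+\alpha},\qquad h(x)=\frac{x^2}2,\qquad\sigma>0,\ \alpha\in(0,1].$$

Here $\bar x=0$ and $\mathcal M=\mathbb R$. SOSC holds for every $\lambda>0$, and $\lambda=0$ is the only critical multiplier. Our smoothness assumption holds when $\alpha=1$.

Let (3) be minimized globally, with $x^0>0$. The function $L_c(\cdot,\lambda)$ is even, and $0$ is not stationary in (3) when $x^k>0$. Hence $x^k>0$ for all $k$, and

$$\frac{x^k}{x^{k+1}}=1+\frac{\lambda^{k+1}+\sigma(x^{k+1})^\alpha}\beta,\qquad\lambda^k=\lambda^{k+1}-\frac c2(x^{k+1})^2. \tag{37}$$

Put $\nu=\sqrt{c\beta/2}$ and $w_k=\lambda^k+\nu x^k$. Then (37) gives

$$w_k=w_{k+1}\left(1+\frac\nu\beta x^{k+1}\right)+\frac\nu\beta x^{k+1}\left(\sigma(x^{k+1})^\alpha-2\nu x^{k+1}\right).$$

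Suppose that $w_0<0$ and that $\sigma(x^k)^\alpha\ge2\nu x^k$ for all $k$. Then every $w_k$ is negative. So $\{\lambda^k\}$ increases to some $\lambda^*\le0$, and $x^k\to0$. If $\lambda^*<0$, then (37) makes $\{x^k\}$ eventually increasing, which is impossible. Thus $\lambda^*=0$ and $x^{k+1}/x^k\to1$. The iterates converge sublinearly to the critical multiplier.

The condition on the iterates holds in two cases.

- If $\alpha=1$ and $c\beta\le\sigma^2/2$, it holds automatically. With $\sigma=2$, this covers the traditional choice $\beta=1/c$ for every $c$, and the whole open cone $x^0>0$, $\lambda^0<-x^0/\sqrt2$.
- If $\alpha<1$, it holds for arbitrary $c$ and $\beta$ whenever $u^0$ is close enough to $0$. Indeed, by (37), $x^{k+1}>x^k$ implies $\sigma(x^{k+1})^\alpha<|\lambda^0|$. Hence $x^k\le\max\{x^0,(|\lambda^0|/\sigma)^{1/\alpha}\}$ for all $k$.

Finally, take the classical method ($\beta=0$) with $\alpha=1$ and any $\lambda^0<0$. Then $\lambda^{k+1}=-\sigma|x^{k+1}|<0$ and $\lambda^k=\lambda^{k+1}-c(\lambda^{k+1})^2/(2\sigma^2)$. For every $c$, convergence is again sublinear, and the limit is critical.

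## 5 Convergence of the Linearized Method

Theorem 4.1 asks for minimizers of possibly nonconvex subproblems. With a large proximal weight, the same conclusions hold for a method that solves one strongly convex problem per iteration. Let $\xi^k$ be the unique solution of

$$\text{minimize }\ \langle\nabla f(x^k),\xi\rangle+\frac\beta2\|\xi\|^2+\frac1{2c}\left\|\pi\left(y^k+c(G(x^k)+G'(x^k)\xi)\right)\right\|^2, \tag{38}$$

and set

$$x^{k+1}=x^k+\xi^k,\qquad y^{k+1}=\pi\left(y^k+c(G(x^k)+G'(x^k)\xi^k)\right). \tag{39}$$

This is the stabilized sequential quadratic programming step of [21], with the Hessian replaced by $\beta I$ and with the fixed stabilization parameter $1/c$. For related linearized augmented Lagrangian methods, see [3, 17]. When $m=0$, the step amounts to one positive definite linear system.

**Theorem 5.1** *Let SOSC hold at $\bar x$ for some multiplier. For every $R>0$ there exists $K>0$ such that the following holds whenever $\beta\ge K$ and $c\ge K\beta$.*

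*For every $u^0\in U_R$, the sequence defined by (38), (39) converges R-linearly to $(\bar x,y^*)$ for some $y^*\in\mathcal M$. If $m=0$, then $y^*$ satisfies SOSC for almost every $u^0\in U_R$.*

*Proof* Fix $\bar y\in W$. Choose $R_1\ge R$, independent of the parameters, so that $u^0\in U_R$ and $E(u^k,\bar y)\le E(u^0,\bar y)$ imply $u^k\in U_{R_1}$. Let $u^k\in U_{R_1}$, and take $K$ large enough that $\beta\ge1$ and $\|x^k\|\le1$.

By (38) and (39),

$$\nabla_xL(x^k,y^{k+1})+\beta\xi^k=0,\qquad v^k=G(x^k)+G'(x^k)\xi^k+s^k, \tag{40}$$

where $s^k\in S$ and $\langle y^{k+1},s^k\rangle=0$. Hence

$$G'(x^k)x^{k+1}=v^k-s^k-G(0)+O(\|x^k\|^2),\qquad\langle y^{k+1}-\bar y,-s^k-G(0)\rangle\ge0 .$$

Take the inner product of the first equation in (40) with $cx^{k+1}$. Since $\nabla_xL(x^k,\bar y)=O(\|x^k\|)$, we obtain

$$\kappa\langle\xi^k,x^{k+1}\rangle+\langle y^{k+1}-y^k,y^{k+1}-\bar y\rangle\le Cc\left(\|x^k\|\|x^{k+1}\|+\|x^k\|^2\|y^{k+1}-\bar y\|\right).$$

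With $e_k=(\kappa\|x^k\|^2+\|y^k-\bar y\|^2)^{1/2}$ and $c\le\kappa$, this gives $e_{k+1}\le e_k+C(e_k+e_k^2)$. So $u^{k+1}\in U_{R_2}$ for some $R_2\ge R_1$ independent of the parameters.

Take $\varepsilon$ suitable for Proposition 3.1 and Theorem 3.1 with radius $R_2$. The equations in (13) and (14) hold with

$$\omega^k=\nabla_xL(x^{k+1},y^{k+1})-\nabla_xL(x^k,y^{k+1}),\qquad\chi^k=G(x^k)+G'(x^k)\xi^k-G(x^{k+1}).$$

We have $\|\omega^k\|\le C\|\xi^k\|$ and $\|\chi^k\|\le C\|\xi^k\|^2$. Thus (6), (13) and (14) hold for large $K$.

The function $z\mapsto\|\pi(y^k+cz)\|^2/(2c)$ has the $c$-Lipschitz gradient $\pi(y^k+cz)$. Comparing $\xi^k$ with $0$ in (38), we therefore get

$$L_c(x^{k+1},y^k)\le L_c(x^k,y^k)-\frac\beta2\|\xi^k\|^2+C\|\xi^k\|^2+R_2\|\chi^k\|+\frac c2\|\chi^k\|^2 .$$

Since $c\|\xi^k\|^2\le4R_2^2$, condition (15) also holds for large $K$. By (18) and induction, the sequence stays in $U_{R_1}$. Theorem 3.1 gives the first assertion.

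Now let $m=0$, and put $O=\{(x^+,\lambda^+):\|x^+\|<1,\ \|\lambda^+\|<R_2+1\}$. For large $K$, all iterates and their limit lie in $O$. Also, for $(x^+,\lambda^+)\in O$, the map

$$x\mapsto x^++\beta^{-1}\nabla_xL(x,\lambda^+)$$

is a contraction of $B(0,2)$ into its interior. Let $x$ be its fixed point, and define

$$\Psi(x^+,\lambda^+)=\left(x,\ \lambda^+-c(h(x)+h'(x)(x^+-x))\right).$$

By the implicit function theorem, $\Psi$ has a locally Lipschitz derivative. It fixes the points of $(\{0\}\times\mathcal M)\cap O$, and $u^k=\Psi(u^{k+1})$.

At the limit $u^*$, with $H=\nabla^2_{xx}L(u^*)$, the relation $(\xi,\eta)=\Psi'(u^*)(\xi^+,\eta^+)$ means

$$H\xi+J^\top\eta^++\beta(\xi^+-\xi)=0,\qquad\eta=\eta^+-cJ\xi^+ .$$

As in Theorem 4.2, a critical multiplier gives an additional eigenvector for the eigenvalue $1$. If $H$ has negative curvature on $\ker J$, consider the matrix $(1-t)H+(c/t)J^\top J+t\beta I$. It has a negative eigenvalue for small $t>0$ and is positive definite at $t=1$. So it has a null vector $\xi^+\neq0$ for some $t\in(0,1)$, and $(\xi^+,cJ\xi^+/t)$ is an eigenvector of $\Psi'(u^*)$ with eigenvalue $1-t$. Lemma 2.3 gives the second assertion. □

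## 6 Conclusions

For problems with locally Lipschitz second derivatives, second-order sufficiency at a single multiplier yields linear convergence of the proximal augmented Lagrangian method from any prescribed bounded set of initial multipliers, provided $c\beta$ and $c/\beta$ are large enough and the primal start satisfies (29). For equality constraints, the method avoids critical multipliers from almost every such start, and can be made superlinearly convergent. The traditional choice $c\beta=1$ does not have these properties in general.

Two questions remain open. One is whether the avoidance result extends to inequality constraints handled by projection. The other is how to choose $\kappa$ adaptively, since our threshold depends on problem constants that are not known in advance.

## References

1. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
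2. Bolte, J., Sabach, S., Teboulle, M.: Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. Math. Oper. Res. 43, 1210–1232 (2018)
3. El Bourkhissi, L., Necoara, I.: Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints. arXiv:2301.08345 (2023)
4. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. 22, 384–407 (2012)
5. Hang, N.T.V., Sarabi, E.: Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627 (2023)
6. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265 (1952)
7. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. Comput. Optim. Appl. 60, 111–140 (2015)
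8. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. 167, 355–379 (2018)
9. Izmailov, A.F., Solodov, M.V.: On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. Math. Program. 117, 271–304 (2009)
10. Izmailov, A.F., Solodov, M.V.: On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. Math. Program. 126, 231–257 (2011)
11. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
12. Izmailov, A.F., Solodov, M.V.: Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP 23, 1–26 (2015)
13. Izmailov, A.F., Solodov, M.V.: Perturbed augmented Lagrangian method framework with applications to proximal and smoothed variants. J. Optim. Theory Appl. 193, 491–522 (2022)
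14. Izmailov, A.F., Uskov, E.I.: Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Math. Program. 152, 33–73 (2015)
15. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. 176, 311–337 (2019)
16. Liebscher, S.: Bifurcation without Parameters. Lecture Notes in Mathematics, vol. 2117. Springer, Cham (2015)
17. Liu, B., Deng, K., Wang, Z., Wen, Z.: A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847 (2026)
18. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1, 97–116 (1976)
19. Rockafellar, R.T.: Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming. Math. Program. 199, 375–420 (2023)
20. Shub, M.: Global Stability of Dynamical Systems. Springer, New York (1987)
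21. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11, 253–275 (1998)
22. Zhang, J., Luo, Z.-Q.: A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. SIAM J. Optim. 32, 2319–2346 (2022)
23. Zhang, Y., Wu, J., Zhang, L.: The rate of convergence of proximal method of multipliers for nonlinear programming. Optim. Methods Softw. 35, 1022–1049 (2020)
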